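# Minimax simultaneous confidence bands for comparing variance functions under unknown stationary Gaussian dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A simultaneous confidence band (SCB) is constructed for the ratio of two variance functions in nonparametric regression on equally spaced designs, when the errors are stationary Gaussian with unknown dependence. No mixing, ergodicity or decay of correlations is assumed, and samples of equal size may be correlated with each other. The log variances lie in a given Hölder ball of order $\gamma$, and the means are Hölder of order at least $\gamma/(4\gamma+2)$. The ratio is normalized by its geometric mean unless the two error sequences have the same law. On a fixed interior interval, coverage tends to one uniformly over all such models. If the spectral density matrix is nonsingular almost everywhere, the width is asymptotically at most the minimax width for independent errors and known means, constant included. This holds uniformly when the determinant of the prediction error covariance is bounded below. For almost everywhere positive spectral densities, a simpler SCB attains the minimax rate with rougher means, and also allows linear processes with bounded i.i.d. innovations.

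**Keywords** Exact minimax constant · Hidden periodicity · Long memory · Spectral measure · Variance ratio

## 1 Introduction

A simultaneous confidence band (SCB) reduces a hypothesis about a whole curve to checking whether one curve stays between two others. The construction goes back to Bickel and Rosenblatt (1973); see Härdle (1989) and Eubank and Speckman (1993) for regression functions, and Cai and Yang (2015) and Cai et al. (2019) for variance functions. How narrow an SCB can be is governed by the exact sup-norm constants of Korostelev (1993) and Donoho (1994).

Zhong and Yang (2020) gave an SCB for the ratio of two variance functions and used it to test proportionality. On the log scale, its width involves neither the means nor the variances. Their errors are i.i.d. and their samples independent. Their data, pressure readings taken every 0.8 m at sites in one coal mine, invite doubt about both assumptions. This paper asks whether the width can also be made free of the dependence.

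For a mean function the answer is no, since long memory slows the minimax rate (Hall and Hart 1990). For variance functions, existing theory prescribes the form of the dependence. Dahlhaus (1997) works with smooth local spectra, Zhao and Wu (2008) and Liu and Wu (2010) with quantitative dependence conditions, and Schmidt et al. (2021) with short range dependence. Guo and Koul (2007) and Roueff and von Sachs (2011) allow long memory of power type. The optimality results of Wang et al. (2008), Kotekal and Kundu (2023) and Brutsche and Riepl (2026) concern independent errors or Brownian noise.

We consider the model
$$Y_{s,i}=m_s(i/n_s)+\sigma_s(i/n_s)\varepsilon_{s,i},\qquad 1\le i\le n_s,\quad s=1,2, \tag{1}$$
with stationary Gaussian errors of unit variance. Their spectral measure may have poles, zeros, atoms and a singular continuous part, and may change with the sample size. Under Hölder conditions on $m_s$ and $\log\sigma_s$, we construct one SCB for the suitably normalized ratio that is valid for all these error laws. When the spectral density matrix is nonsingular almost everywhere, it is asymptotically no wider than the minimax SCB for independent normal errors. To our knowledge, even the rate was not known in this generality.

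Several ingredients are borrowed. Covariances between standardized Fourier coefficients were used to test stationarity by Hurd and Gerr (1991), Dwivedi and Subba Rao (2011) and Jentsch and Subba Rao (2015). Invariance under random phases underlies the surrogate data of Theiler et al. (1992). Inverting many local tests to obtain a band follows Davies et al. (2009). The obstacle here is that the spectrum cannot be estimated consistently and no two parts of a sample need be nearly independent. We overcome it by an energy increment argument, as in the quantitative Lebesgue differentiation theorem of Tao (2008).

Section 2 defines the SCB and states the results. Section 3 decomposes the error, Sect. 4 fixes the tuning constants, Sect. 5 gives examples and Sect. 6 concludes. All proofs are in the Appendix.

## 2 Main result

For $\gamma>0$ and $p=\lceil\gamma\rceil-1$, let $\Sigma(\gamma,L)$ consist of the functions with $|g^{(p)}(x)-g^{(p)}(y)|\le L|x-y|^{\gamma-p}$. Put $\bar\gamma=\min(\gamma,1)$ and $\mathrm e(v)=\exp(2\pi\mathrm iv)$. Frequencies lie in $\mathbb R/\mathbb Z$, so white noise has spectral density one. The symbol $|\cdot|$ denotes Euclidean or Frobenius norm, or Lebesgue measure. The constants $\gamma,L>0$ and $B\ge1$ are given.

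(A1) *$B^{-1}\le n_1/n_2\le B$.*

(A2) *$\log\sigma_s\in\Sigma(\gamma,L)$ and $|\log\sigma_s|\le B$ on $[0,1]$.*

(A3) *$|m_s(x)-m_s(y)|\le B|x-y|^\alpha$ for a fixed $\alpha\in(0,1]$.*

(A4) *$(\varepsilon_{1,i},\varepsilon_{2,i})_{i\in\mathbb Z}$ is a centered stationary Gaussian sequence with unit variances. If $n_1\ne n_2$, its two coordinate sequences are independent.*

(A5) *Let $f$ be the density of the absolutely continuous part of the $2\times2$ spectral measure, and $\underline f$ its smallest eigenvalue. The error law belongs to a fixed class over which $\sup|\{\underline f\le t\}|\to0$ as $t\downarrow0$.*

Assumption (A5) is used for the width only. A single law satisfies it exactly when $f$ is nonsingular almost everywhere. So does the class of all laws whose one-step prediction error covariance has determinant at least $v>0$. Indeed, $\int\log\det f\ge\log v$ (Wiener and Masani 1957) and $\int\operatorname{tr}f\le2$ give
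$$|\{\underline f\le t\}|\le\{1+\log(2/v)\}/\log(1/t),\qquad 0<t<1.$$

Fix $\mathcal I=[a,1-a]$ with $0<a<1/2$. Put $g_s^\circ=\log\sigma_s-c_s$ and $\tau=g_1^\circ-g_2^\circ$, with one of two centerings.

- In the *general version*, $c_s$ is the average of $\log\sigma_s$ over $\mathcal I$. Then $e^{2\tau}$ is the variance ratio divided by its geometric mean, and proportionality on $\mathcal I$ means $\tau=0$ there.
- In the *pooled version*, the two error sequences are assumed to have the same law, and $c_1=c_2$ is the average of $\log\sigma_2$ over $\mathcal I$. Then $e^{2\tau}=\sigma_1^2/\sigma_2^2$.

All results hold for both versions. Let $\mathcal G$ be the set of pairs $g=(g_1,g_2)$ in $\Sigma(\gamma,L)$, bounded by $2B$, with $\int_{\mathcal I}g_2=0$ and, in the general version, $\int_{\mathcal I}g_1=0$. It contains $g^\circ$.

Define $n$ by $n^{-\gamma/(\gamma+1)}=n_1^{-\gamma/(\gamma+1)}+n_2^{-\gamma/(\gamma+1)}$, so that $n\asymp n_s$, and set
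$$\ell=\frac{\log n}{2\gamma+1},\qquad h=\Big(\frac{\log n}n\Big)^{1/(2\gamma+1)},\qquad r_n=h^\gamma,$$
$$A_\gamma=\inf\Big\{\int_{\mathbb R}\psi^2:\psi\in\Sigma(\gamma,1),\ \psi(0)=1\Big\},\qquad w_n=\Big(\frac{L^{1/\gamma}\ell}{A_\gamma n}\Big)^{\gamma/(2\gamma+1)}. \tag{2}$$

To test a candidate $g\in\mathcal G$ near $x$, form the bivariate sequence $Z^{g,x}$ with entries
$$Z^{g,x}_{s,t}=\tfrac12(Y_{s,i}-Y_{s,i-1})\exp\{-g_s(i/n_s)-B\},\qquad i=\lfloor n_sx\rfloor+t, \tag{3}$$
set to zero unless $2\le i\le n_s$. Let $\hat\chi$ be smooth, even and supported in $[-1/2,1/2]$, with $0\le\hat\chi\le2$ and $\int\hat\chi^2=1$. Its inverse Fourier transform $\chi$ is the taper. For a bivariate sequence $y$, an integer scale $J$ and $Q=2J$, put
$$z_j=Q^{-1/2}\sum_{t\in\mathbb Z}\chi(t/Q)\,y_t\,\mathrm e(-t\lambda_j)\in\mathbb C^2,\qquad\lambda_j=\frac{j-1/2}Q,\quad1\le j\le J.$$

Divide the indices into *arcs* of $M^2$ consecutive values, and write each arc row by row in an $M\times M$ array. At lag $k$, the *group* of $j$ is its row if $k\ge M$ and its column if $1\le k<M$. Thus $j$ and $j+k$ always lie in different groups. Suppressing $k$, let
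$$u_j=\Big(\eta I+M^{-1}\sum_{i\in\text{group of }j}z_iz_i^*\Big)^{-1/2}z_j.$$
Define $T_k(y)=(T_{k,1},T_{k,2})$ by
$$T_{0,s}=\frac1J\sum_{j=1}^J(1+|z_{j,s}|^2)^{1/2},\qquad T_{k,s}=\frac1J\sum_{j=1}^{J-k}u_{j+k,s}\overline{u_{j,s}},\quad1\le k\le K.$$

We use the $\Lambda$ scales $J_l=\lceil nh\rceil(M^2\Lambda)^l$, $1\le l\le\Lambda$, and the grid $\mathcal X_n$ of multiples of $h/\log n$ in $[a/2,1-a/2]$. Section 4 chooses $\chi,\eta,M,\Lambda,K$ from two small numbers $\epsilon,b$, independently of $n$ and of the error law. A candidate *passes* scale $J$ if
$$|T_{0,s}(Z^{g,x})-T_{0,s'}(Z^{g,x'})|\le5(\log n/J)^{1/2}, \tag{4}$$
$$\Big\{J\sum_{k=1}^K|T_k(Z^{g,x})|^2\Big\}^{1/2}\le(1+5\epsilon)\ell^{1/2} \tag{5}$$
for all $x,x'\in\mathcal X_n$. In (4), $s=s'$ in the general version, while all $s,s'$ are used in the pooled version. Let $\mathcal C_n(\epsilon,b)$ be the set of candidates that pass at least three quarters of the scales.

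Below, *with high probability* (w.h.p.) means with probability tending to one, uniformly over all models satisfying the stated assumptions.

**Proposition 1** *Under (A1)–(A4) with $\alpha\ge\gamma/(4\gamma+2)$, $g^\circ\in\mathcal C_n(\epsilon,b)$ w.h.p.*

**Proposition 2** *Suppose in addition that*
$$\underline f>0\ \text{a.e.},\qquad|\{\lambda:e^{-4B}\sin^2(\pi\lambda)\underline f(\lambda)\le2b\}|\le\epsilon/2. \tag{6}$$
*Then, with $C_\gamma$ depending only on $\gamma$, w.h.p. all $g,g'\in\mathcal C_n(\epsilon,b)$ satisfy*
$$\sup_{\mathcal I}\big(|g_1-g_1'|+|g_2-g_2'|\big)\le2(1+C_\gamma\epsilon)w_n.$$

Let $\mathcal C_n$ be the intersection of the slowly growing list of sets $\mathcal C_n(\epsilon,b)$ specified in Sect. 4. Let $\underline\tau(x)$ and $\overline\tau(x)$ be the infimum and supremum of $g_1(x)-g_2(x)$ over $\mathcal C_n$, both zero if it is empty. The additive SCB is $[\underline\tau,\overline\tau]$, and the multiplicative SCB is $[e^{2\underline\tau},e^{2\overline\tau}]$.

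**Theorem 1** *Assume (A1)–(A4) with $\alpha\ge\gamma/(4\gamma+2)$.*

*(a) W.h.p., $\underline\tau\le\tau\le\overline\tau$ on $\mathcal I$.*

*(b) For every class of error laws satisfying (A5) and every $\epsilon>0$, w.h.p.*
$$\tfrac12\sup_{\mathcal I}(\overline\tau-\underline\tau)\le(1+\epsilon)w_n.$$
*The SCB does not depend on the class.*

Neither the constant nor the condition on $\alpha$ can be improved.

**Theorem 2** *Assume (A1).*

*(a) Let the means be zero, and let the two error sequences be mutually independent, known, fixed stationary Gaussian autoregressions of finite order, white noise included. For every estimator $\hat\tau$ and $\epsilon\in(0,1)$, the supremum over (A2) of*
$$\mathbb P\Big\{\sup_{\mathcal I}|\hat\tau-\tau|\ge(1-\epsilon)w_n\Big\}$$
*tends to one. Hence any SCB with uniform asymptotic coverage at least $1-\vartheta$ has maximal half-width at least $(1-\epsilon)w_n$ with worst-case probability at least $1-\vartheta-o(1)$.*

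*(b) Let all errors be i.i.d. normal. Any SCB with uniform asymptotic coverage at least $1-\vartheta$ under (A2)–(A3) has maximal width at least $cn^{-2\alpha}$, for a constant $c>0$, with worst-case probability at least $1-2\vartheta-o(1)$.*

Thus $w_n$ is the exact minimax half-width over every class in (A5) that contains independent white noise, and independence is a least favorable case. For $\gamma=1$ one has $A_1=2/3$, so two samples of size $N$ give $w_n\sim(2L\log N/N)^{1/3}$.

One may reject proportionality when no horizontal line fits in the SCB. Under the assumptions of Theorem 1, the size of this test tends to zero. Under (A5), its power tends to one when $\tau$ is at uniform distance at least $(2+\epsilon)w_n$ from the constants on $\mathcal I$.

For the rate alone, the assumptions can be relaxed.

(A4′) *Each error sequence is centered with unit variance. It is either stationary Gaussian or of the form $\sum_{j\in\mathbb Z}a_j\xi_{i-j}$, with $\sum a_j^2=1$ and i.i.d. centered $\xi_i$ of unit variance bounded by $B$. The joint law of the two sequences is arbitrary.*

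**Theorem 3** *Assume (A1)–(A3) and (A4′), with any $\alpha\in(0,1]$. Fix a taper and use the single scale $J=\lceil nh\rceil$. Accept the candidates satisfying (4) with right side $C_0(r_n+n^{-2\alpha})$, where $C_0$ is a sufficiently large constant not depending on the error law. The resulting SCB covers $\tau$ on $\mathcal I$ w.h.p. If (A5) holds with $\underline f$ the smaller of the two marginal spectral densities, its width on $\mathcal I$ is at most $C(r_n+n^{-2\alpha})$ w.h.p.*

By Theorem 2, this rate is minimax over every such class containing i.i.d. normal errors.

## 3 Error decomposition

Put $X_{s,i}=e^{c_s-B}(\varepsilon_{s,i}-\varepsilon_{s,i-1})/2$, which has variance at most one. For a candidate $g$, let $d=g^\circ-g$, extended by zero outside $[0,1]$. Write $X^x$ and $d^x$ for the sequences $X_{s,i}$ and $d_s(i/n_s)$ reindexed as in (3). Under (A4), the law of $X^x$ does not depend on $x$. Within the sample, with coordinatewise products,
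$$Z^{g,x}=e^{d^x}X^x+\beta+\rho. \tag{7}$$
Here $\beta$ is deterministic with $|\beta_t|\le C\delta$, where $\delta=n^{-\alpha}$, and $|\rho_{s,t}|\le Cn^{-\bar\gamma}|\varepsilon_{s,i-1}|$.

Define $\Psi_s(v)=\mathbb ET_{0,s}(e^vX)$. For a bounded real bivariate sequence $y$, define the linear response
$$R_ky=\frac{\partial}{\partial\theta}\mathbb ET_k(X+\theta yX)\Big|_{\theta=0}.$$

**Proposition 3** *Assume (A1)–(A3) and either (A4), or (A4′) with $k=0$ only. Put $\bar d(x)=\sup_{|x'-x|\le\sqrt h}|d(x')|$. There is $c>0$ such that w.h.p., for all $g\in\mathcal G$, $x\in\mathcal X_n$, scales and lags,*
$$|T_{0,s}(Z^{g,x})-\Psi_s(d_s(x))|\le n^{-c}, \tag{8}$$
$$|T_k(Z^{g,x})-T_k(X^x)-R_kd^x|\le n^{-c}\{r_n+\bar d(x)\}+C\{\bar d(x)^2\log n+\delta^2+\delta r_n^{1/2}\}. \tag{9}$$

Now assume (A4), and let $\nu$ be the spectral measure of $X$. Let $\nu_j$ be $Q$ times its restriction to the cell $[(j-1)/Q,j/Q)$, transported by $\lambda\mapsto Q(\lambda_j-\lambda)$. By Poisson summation, the transfer function of $z_j$ is $Q^{1/2}\hat\chi\{Q(\lambda_j-\lambda)\}$. The cells and their reflections have disjoint interiors. Consequently, for every $\nu$,
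$$z_1(X),\dots,z_J(X)\ \text{are independent circular Gaussian vectors with covariances }F_j=\int\hat\chi^2d\nu_j. \tag{10}$$

Let $S_j$ be the $\nu$-measure of the union of the cells in the arc of $j$, divided by its length. Since $\nu$ has no atom at zero, $J^{-1}\sum_j\operatorname{tr}S_j\le2$. For a tolerance $\zeta$, call an arc *flat* if each of its indices satisfies
$$\Big|\int\psi\,d\nu_j-S_j\int\psi\Big|\le\zeta\|\psi\|_{C^1}\quad\text{for all }\psi\in C^1[-1/2,1/2]. \tag{11}$$
Call a scale *good* if at most a fraction $\zeta$ of its arcs are not flat.

**Proposition 4** *If $\Lambda$ exceeds a number depending only on $M$ and $\zeta$, then for every $\nu$ at least three quarters of the scales are good.*

For a sequence $y$, define a local norm and a periodization by
$$\|y\|^2=\frac1Q\sum_t(1+|t|/Q)^{-q}|y_t|^2,\qquad p(t)=\sum_{i\in\mathbb Z}\chi^2(t/Q+i)\,y_{t+iQ},$$
where $q$ is a large constant depending only on $\gamma$. Let $p_k=Q^{-1}\sum_{t=1}^Qp(t)\mathrm e(-tk/Q)$. From now on, $C_1$ denotes constants depending only on $\gamma,\chi,\eta,M$.

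**Proposition 5** *At a good scale, the following hold for large $n$.*

*(a) For $1\le k\le K$ and any $2\times2$ matrix $A$, the vectors $u_j=u_j(X)$ satisfy*
$$J^{-1}\sum_j\mathbb E|u_j^*Au_{j+k}|^2\le(1+C_1\zeta^{1/2})|A|^2.$$

*(b) Under (6), there are Hermitian matrices $\Pi_0\succeq c_0I$ and $\Pi_k\succeq2(1-9\epsilon)I$, $1\le k\le K$, with $c_0>0$ depending only on $b$, such that for all bounded $y$,*
$$\Big\{\sum_{k=0}^K|R_ky-\Pi_kp_k|^2\Big\}^{1/2}\le C_1\zeta^{1/2}\|y\|. \tag{12}$$

So at a good scale the noise is essentially no larger than under independence, and the response no smaller. The reason for the latter is that a modulation acts on two standardized coefficients with spectral levels $v,v'$ through the factor $(v+v')/(vv')^{1/2}\ge2$. This is a frequency domain counterpart of the inequality $\Gamma\circ\Gamma^{-1}\succeq I$ of Fiedler (1961). The matrix $I+\Gamma\circ\Gamma^{-1}$ is the Fisher information for the log standard deviations of a Gaussian vector with known correlation matrix $\Gamma$.

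## 4 Implementation

Take $b\in(0,1]$ and $\epsilon\le\epsilon_0$, where $\epsilon_0\le1/20$ is small and depends only on $\gamma$. The constants are chosen in the following order.

1. Choose $\chi$ with $\chi^2(0)\ge1-\epsilon$, by taking $\hat\chi$ close to an indicator function. Poisson summation gives $\sum_i\chi^2(v+i)=1$ for all $v$. Put $\eta=\epsilon b$.

2. For a positive definite $S$, let $\hat S$ be the average of $zz^*$ over $M$ independent circular Gaussian vectors with covariance $S$. Put $P(S)=\mathbb E\{(\eta I+\hat S)^{-1/2}\hat S\}S^{-1}$. As $M\to\infty$, $P(S)\to(\eta I+S)^{-1/2}$ uniformly on compact sets. Choose $M$ so that
$$P(S)\succeq(1-\epsilon)S^{-1/2}\quad\text{whenever }S\succeq bI\text{ and }\operatorname{tr}S\le2/\epsilon. \tag{13}$$

3. Choose $\kappa<1/4$, used only in the proofs, so that
$$\kappa^{1/2}\le\epsilon c_0,\qquad\inf_{|v|\le\kappa}\chi^2(v)\ge1-2\epsilon,\qquad\sum_{i\ne0}\sup_{|v|\le\kappa}\chi^2(v+i)\le2\epsilon. \tag{14}$$

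4. Choose $\zeta\le\epsilon$ small, then $\Lambda$ large, then $K$ large. The finitely many requirements appear in Proposition 4 and the Appendix. None involves $n$ or the error law.

Finally, enumerate the pairs $(\epsilon,b)$ of reciprocals of positive integers with $\epsilon\le\epsilon_0$. For each pair, the worst-case noncoverage probability in Proposition 1, with $\alpha=\gamma/(4\gamma+2)$, tends to zero. Define $\mathcal C_n$ from the first $N_n$ pairs, where $N_n\to\infty$ so slowly that the sum of these probabilities still tends to zero.

## 5 Examples

**Very long memory.** Let the samples be independent, each with autocorrelations $(-1)^k/\{2\log(e+|k|)\}$ for $k\ne0$. By Pólya's criterion this defines a spectral density of at least $1/2$, so the pooled version of Theorem 1 applies. In contrast, any average of the squared errors with nonnegative weights $v_i$ has variance
$$2\sum_{i,j}v_iv_j\operatorname{corr}^2(\varepsilon_{s,i},\varepsilon_{s,j})\ge c/\log^2n.$$
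The usual kernel estimator therefore has no polynomial rate in mean square, for any bandwidth, even with known means.

**The general version needs its normalization.** Let $\varepsilon_{1,i}=(1-\theta)^{1/2}\xi_i+\theta^{1/2}\xi$, with independent standard normal $\xi,\xi_i$. Take $m_1=0$ and $\sigma_1^2=1/(1-\theta)$, where $1/4\le\theta\le1/2$. The sample is no more informative about $\theta$ than the single variable $\{\theta/(1-\theta)\}^{1/2}\xi$. With an independent white noise second sample, (A5) holds, but the level of the ratio cannot be estimated consistently.

**The width needs some nondegeneracy.** Let $\varepsilon_{1,i}=\xi$ for all $i$, and let $m_1(x)=Ux$ with $U$ uniform on $[-B,B]$. The laws of the sample under $\sigma_1=1$ and $\sigma_1(x)=1+\theta x$ are within $\theta/(2B)$ in total variation for every $n$. Hence no SCB whose coverage tends to one uniformly can shrink under this error law.

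## 6 Conclusions

For stationary Gaussian errors satisfying (A5), and means with $\alpha\ge\gamma/(4\gamma+2)$, unknown dependence does not increase the first-order minimax width for comparing two variance functions. Validity of the SCB needs no condition on the spectrum.

The exact constant is proved for Gaussian errors only, and $\gamma,L,B$ are taken as known. Coverage tends to one instead of a nominal level, although Theorem 2 shows that this costs nothing to first order. The tuning constants are large, and no claim is made about computation or performance in samples of moderate size.

## Appendix

Constants $C,c>0$ may depend on the fixed model and tuning constants, but not on $n$ or the unknowns. Throughout, $Q\asymp nh$ and $(\ell/Q)^{1/2}\asymp r_n$. Fix $c_1>0$ so small that $n^{c_1}h=o(\sqrt h)$ and $n^{3c_1}r_n^{1/2}\to0$. Take $q>2\gamma+2$ so large that indices $|t|>n^{c_1}Q$ contribute $O(n^{-1})$ to $\|y\|$ whenever $|y_t|\le C\log(n+|t|)$. Such indices, which include all those outside the sample, are called *remote*.

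The first lemma follows from Theorems 5.6 and 7.12 of Boucheron et al. (2013).

**Lemma 1** *Let $\Phi$ be a $\theta$-Lipschitz function of independent variables. If they are standard normal, then $\mathbb P(|\Phi-\mathbb E\Phi|>v)\le2\exp\{-v^2/(2\theta^2)\}$. If they are bounded by $B$ and $\Phi$ is convex, the bound $C\exp\{-v^2/(CB^2\theta^2)\}$ holds with an absolute constant $C$.*

**Lemma 2** *(a) If $d\in\Sigma(\gamma,2L)$ and $|d|\le D$ on an interval of length at least $H$, then on that interval*
$$|d(x)-d(x')|\le C(D+H^\gamma)(|x-x'|/H)^{\bar\gamma}.$$

*(b) Define $A_{\gamma,R}$ as in (2), for functions on $[-R,R]$. Then $A_{\gamma,R}\uparrow A_\gamma\in(0,\infty)$. Restricting (2) to compactly supported $\psi$ does not change $A_\gamma$.*

**Proof** Part (a) is immediate for $\gamma\le1$. For $\gamma>1$, Taylor expansion and equivalence of norms on polynomials give $H|d'|\le C(D+H^\gamma)$.

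In the same way, the derivatives of $\psi\in\Sigma(\gamma,1)$ up to order $p$ are bounded in terms of its local $L^2$ norm. Thus $A_\gamma>0$, and near minimizers for $A_{\gamma,R}$ have a locally uniformly convergent subsequence. Fatou's lemma gives $A_{\gamma,R}\uparrow A_\gamma$. Finally, multiplying a square integrable $\psi\in\Sigma(\gamma,1)$ by a smooth cutoff of growing width gives Hölder constant $1+o(1)$. A dilation by $1+o(1)$ restores the constant to one. ∎

**Lemma 3** *Let $H$ be the real or imaginary part of some $T_{k,s}$. Its derivatives satisfy*
$$|H'(y)[v]|\le C\|v\|,\qquad|H''(y)[v,v]|\le C\|v\|^2.$$
*Let $\beta$ be deterministic with $\|\beta\|<\infty$, and let each coordinate of the sequence $\phi$ be a constant plus a sinusoid, with bounded coefficients. Under the assumptions of Proposition 3,*
$$\mathbb P\{|H(\phi X+\beta)-\mathbb EH(\phi X+\beta)|>v\}\le Ce^{-cQv^2}.$$
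*Under (A4), the bound for $T_{0,s}(X)$ may be taken as $2e^{-Jv^2/4}$.*

**Proof** Let $Z$ be the $2\times M$ matrix of coefficients in a group. The corresponding $u_j$ form the upper right block of
$$\varphi\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix},\qquad\varphi(v)=v(\eta+v^2/M)^{-1/2}.$$
Derivatives of a function of a Hermitian matrix are given by divided differences (Bhatia 1997, Sect. V.3). Since $\varphi,\varphi',\varphi''$ are bounded, $u_j$ and its first two derivatives are bounded by $C_1$.

Hence $H$, as a function of $(z_j)$, has partial derivatives and Hessian operator norm at most $C/J$. The same holds for $k=0$. Parseval's identity on $Q$ points and Cauchy–Schwarz give $J^{-1}\sum|z_j(y)|^2\le C\|y\|^2$. This proves the derivative bounds.

The gradient of $H$ in $y$ has the form
$$G_t=\operatorname{Re}\sum_j\omega_jQ^{-1/2}\chi(t/Q)\mathrm e(-t\lambda_j),\qquad|\omega_j|\le C/J.$$
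The Fourier transforms of these terms are supported on different cells. So $\sup|\hat G|\le CQ^{-1/2}$, with $C=2$ for $T_{0,s}$. Multiplication by $\phi$ changes this bound by at most a constant factor. Whatever the spectral measure,
$$\operatorname{var}\Big\{\sum_tG_t^\top(\phi X)_t\Big\}\le C/Q,$$
and the bound is $4/Q$ for $T_{0,s}$ with $\phi=1$.

Write $X$ as a linear image of independent standardized variables. The last variance, with $G$ held fixed, is the squared norm of the gradient in these variables. Since $T_{0,s}$ is convex and involves one sample only, Lemma 1 applies in both cases, by truncation if there are infinitely many variables. ∎

**Proof of Proposition 3** The errors are sub-Gaussian, so w.h.p. $|\varepsilon_{s,i}|\le C\log^{1/2}(n+|i|)$ for all $i$. By (7),
$$\|Z^{g,x}-e^{d(x)}X^x\|\le C(h^{\bar\gamma}\log^{1/2}n+\delta).$$
Lemma 3 and a grid of mesh $1/n$ for the value of $d_s(x)$ give (8). Taylor expansion gives
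$$H(Z^{g,x})=H(X^x)+H'(X^x)[d^xX^x+\beta]+O\{\bar d(x)^2\log n+\delta^2+n^{-\bar\gamma}\log^{1/2}n\}.$$
It remains to replace the derivative by its expectation, uniformly in $g$.

Consider directions $v$ of two kinds: a sinusoid times one coordinate of $X^x$, or a deterministic sequence of bounded norm. Apply Lemma 3 to $H(X^x)$ and $H(X^x+r_n^{1/2}v)$, and take the difference quotient. W.h.p., simultaneously over any prescribed family of polynomially many $x$ and $v$,
$$|H'(X^x)[v]-\mathbb EH'(X^x)[v]|\le\begin{cases}Cr_n^{1/2}\log n&\text{for the first kind},\\ Cr_n^{1/2}&\text{for the second kind}.\end{cases} \tag{15}$$

On the window $|t|\le n^{c_1}Q$, approximate $d^x$ by a step function with $O(n^{2c_1})$ steps of length about $n^{-c_1}Q$. By Lemma 2(a), the error is at most $C\{\bar d(x)+r_n\}n^{-c_1\bar\gamma}$. The indicator of each step is a combination of sinusoids at the Fourier frequencies of the window, with absolute coefficient sum $O(\log n)$. By (15), the fluctuation of $H'(X^x)[d^xX^x]$ is at most
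$$C\bar d(x)n^{2c_1}r_n^{1/2}\log^2n+C\{\bar d(x)+r_n\}n^{-c_1\bar\gamma}\log^{1/2}n.$$
This is within the bound (9). The expectation is the corresponding component of $R_kd^x$.

In $\beta$, replace $e^{-g_s}$ by its Taylor polynomial of degree $p$ at the center of the window. The error in norm is $O(\delta r_n)$. What remains is $\delta$ times a bounded combination of finitely many directions of the second kind that do not depend on $g$. So the fluctuation of $H'(X^x)[\beta]$ is $O(\delta r_n^{1/2})$.

Under (A4), this derivative has mean zero because $H$ is even. Under (A4′), write $\beta_t=v_t-v_{t-1}+O(n^{-\bar\gamma})$ off the remote indices, with $v$ bounded. By stationarity, the expected derivative in direction $(v_{t-1})$ equals that in direction $(v_t)$ for the statistic with taper $\chi\{(t+1)/Q\}$. The two tapers differ by $Q^{-1}$ times a uniformly rapidly decreasing function. The bounds in the proof of Lemma 3 then give $\mathbb EH'(X^x)[\beta]=O(Q^{-1}+n^{-\bar\gamma})$, which proves (9). ∎

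**Proof of Proposition 4** By polarization, it suffices to treat the four positive scalar measures $v^*\nu v$, where $v$ is $(1,0)$, $(0,1)$, $(1,1)$ or $(1,\mathrm i)$. Each has average density at most 4 on $[0,1/2)$.

Fix one of them and an arc at scale $l$, with average density $S$. Split each cell into $\Lambda$ equal parts. These parts are the arcs at scale $l+1$. Let $F$ be the step function of their average densities, and write $\langle\cdot\rangle$ for the average over the original arc. Put $\Delta=S^{1/2}-\langle F^{1/2}\rangle\ge0$. Since $\langle F\rangle=S$, Cauchy–Schwarz gives
$$\langle|F-S|\rangle^2\le4S\big\langle(F^{1/2}-S^{1/2})^2\big\rangle=8S^{3/2}\Delta.$$

The averages of $\Delta$ over arcs telescope in $l$. Their sum over all scales and the four measures is at most 8. For at least three quarters of the scales, the sum over the four measures is therefore at most $32/\Lambda$.

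At such a scale, Markov's inequality shows that all but a fraction $O(\Lambda^{-1/4})$ of the arcs have $S\le\Lambda^{1/4}$ and $\Delta\le\Lambda^{-3/4}$ for all four measures. On a cell of such an arc, replace the measure first by $F$ and then by $S$. The scalar version of the left side of (11) is at most
$$M^2\{S/\Lambda+\langle|F-S|\rangle\}\|\psi\|_{C^1}\le4M^2\Lambda^{-3/16}\|\psi\|_{C^1}.$$
Taking $\Lambda$ large completes the proof. ∎

**Proof of Proposition 5** On a flat arc, $|F_j-S_j|\le C_1\zeta$, hence $|F_j^{1/2}-S_j^{1/2}|\le C_1\zeta^{1/2}$. Its coefficients can thus be coupled, within $C_1\zeta^{1/2}$ in $L^2$, with i.i.d. circular Gaussian vectors of covariance $S_j$. Call the latter the *ideal* coefficients.

(a) Within a group, $\sum u_ju_j^*\preceq MI$. For ideal coefficients, exchangeability gives $\mathbb Eu_ju_j^*\preceq I$. Hence $\mathbb Eu_ju_j^*\preceq(1+C_1\zeta^{1/2})I$ on flat arcs, and $\mathbb Eu_ju_j^*\preceq MI$ on the others. As $u_j$ and $u_{j+k}$ are independent, (a) follows.

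(b) Put
$$D(\omega)=\frac1Q\sum_t\chi(t/Q)\operatorname{diag}(y_t)\,\mathrm e(-t\omega/Q),\qquad D_k=\sup_{|v|\le1/2}\{|D(k+v)|+|D'(k+v)|\}.$$
Sobolev's inequality on unit intervals and Parseval's identity give $\sum_{k=0}^KD_k^2\le C_1\|y\|^2$. Fourier inversion gives $\int\hat\chi(v)D(k\pm v)\,dv=\operatorname{diag}(p_k)$.

Let $j'=j+k$. Under $X+\theta yX$, the derivative of $\mathbb Ez_{j'}z_j^*$ at $\theta=0$ is
$$\dot F=\int\hat\chi(v)D(k+v)\,\nu_j(dv)+\int\hat\chi(v)\,\nu_{j'}(dv)\,D(k-v). \tag{16}$$

Let $k\ge1$. By (6), all $F_j$ are nonsingular, so the derivative of $\mathbb Eu_{j'}u_j^*$ is the expectation of $u_{j'}u_j^*$ times the Gaussian score, a quadratic polynomial in the coefficients. Rotating the phase of one $z_i$ preserves their law, rotates $u_i$, and leaves every other $u_j$ unchanged. Hence the only term of the score that contributes is $z_{j'}^*F_{j'}^{-1}\dot FF_j^{-1}z_j$. By independence of the two groups, the derivative equals
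$$P_{j'}\dot FP_j^*,\qquad P_j=\mathbb E(u_jz_j^*)F_j^{-1}. \tag{17}$$

Gaussian integration by parts gives $P_j=\mathbb E(\partial u_j/\partial z_j)$. The derivative bounds for $u_j$ imply $|P_j|\le C_1$, and its boundedness implies $|P_jF_j^{1/2}|\le C_1$. For ideal coefficients $P_j=P(S_j)$, so $|P_j-P(S_j)|\le C_1\zeta^{1/2}$ on flat arcs.

By Cauchy–Schwarz, the first integral in (16), multiplied on the right by $F_j^{-1/2}$, has norm at most $C_1D_k(\operatorname{tr}S_j)^{1/2}$. The second is treated symmetrically. Thus (17) is always bounded by
$$C_1D_k\{(\operatorname{tr}S_j)^{1/2}+(\operatorname{tr}S_{j'})^{1/2}\}.$$
At most $2\zeta J$ pairs involve an arc that is not flat. By Cauchy–Schwarz again, they contribute at most $C_1\zeta^{1/2}D_k$ to $R_ky$.

For the other pairs, (11) shows that (17) equals $\mathcal L_j\{\operatorname{diag}(p_k)\}$, where
$$\mathcal L_j(A)=P(S_{j'})(AS_j+S_{j'}A)P(S_j)^*,$$
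up to an error $C_1\zeta^{1/2}D_k(1+\operatorname{tr}S_j+\operatorname{tr}S_{j'})$. Define $\Pi_k$ as the compression to diagonal matrices of $J^{-1}\sum\mathcal L_j$, summed over these pairs. Then
$$|R_ky-\Pi_kp_k|\le C_1\zeta^{1/2}D_k. \tag{18}$$

The law of $\hat S$ is invariant under unitary conjugations that fix $S$. Hence $P(S)$ is positive semidefinite and commutes with $S$. It follows that $\mathcal L_j$ is positive semidefinite in the Frobenius inner product. Its eigenvalues are $\omega\omega'(v+v')$, where $(v,\omega)$ are corresponding eigenvalues of $S_j,P(S_j)$, and $(v',\omega')$ those of $S_{j'},P(S_{j'})$. If (13) applies to both arcs, these eigenvalues are at least
$$(1-\epsilon)^2\frac{v+v'}{(vv')^{1/2}}\ge2(1-\epsilon)^2.$$

If $S_j\succeq bI$ fails, at least half of its arc lies in the set in (6). That set is symmetric about zero, so this happens for at most a fraction $\epsilon$ of the arcs. The same bound holds for arcs with $\operatorname{tr}S_j>2/\epsilon$, and for arcs that are not flat. For large $n$,
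$$\Pi_k\succeq2(1-\epsilon)^2(1-7\epsilon)I\succeq2(1-9\epsilon)I.$$

For $k=0$, the $j$th summand of $T_{0,s}$ has expected derivative $G\{(F_j)_{ss}\}\dot F_{ss}$. Here $G(v)=\frac12\mathbb E\{\xi(1+v\xi)^{-1/2}\}$, with $\xi$ standard exponential. The function $G$ is Lipschitz and bounded by $\min(1,v^{-1/2})$. So the same estimates give (18), with $\Pi_0$ diagonal and
$$(\Pi_0)_{ss}=\frac2J\sum_{j\text{ in flat arcs}}(S_j)_{ss}\,G\{(S_j)_{ss}\}.$$
Since $vG(v)$ increases, $\Pi_0\succeq c_0I$ with $c_0=bG(b)$. Summing the squares of (18) proves (12). ∎

**Proof of Proposition 1** The condition on $\alpha$ gives $\delta^2=o(r_n)$. By (9), w.h.p. $T_k(Z^{g^\circ,x})=T_k(X^x)+o(r_n)$ uniformly. As $\mathcal X_n$ has $o(n)$ points, Lemma 3 shows that w.h.p. every $T_{0,s}(X^x)$ is within $2(\log n/J)^{1/2}$ of $\Psi_s(0)$. In the pooled version $\Psi_1=\Psi_2$. Thus $g^\circ$ satisfies (4) at every scale.

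Fix a good scale, a point $x$, and diagonal matrices $A_k$ with $\sum_{k=1}^K|A_k|^2=1$. By (10), we may multiply the $z_j(X^x)$ by independent uniform phases $e^{\mathrm i\Theta_j}$. The real linear functional of $J^{1/2}(T_1,\dots,T_K)$ determined by the $A_k$ then becomes
$$\Xi=J^{-1/2}\sum_j\operatorname{Re}(e^{\mathrm i\Theta_j}V_j),\qquad V_j=\sum_{k\le\min(K,j-1)}e^{-\mathrm i\Theta_{j-k}}u_{j-k}^*A_ku_j.$$
Given the $z_j$, the variable $V_j$ depends only on earlier phases. Put $W=J^{-1}\sum|V_j|^2$. From $\mathbb Ee^{v\cos\Theta}\le e^{v^2/4}$ one obtains $\mathbb E\exp(v\Xi-v^2W/4)\le1$.

Choose $\zeta$ so that Proposition 5(a) gives $\mathbb EW\le1+\epsilon$. Changing one pair $(z_j,\Theta_j)$ changes $W$ by $O(1/J)$. The bounded differences inequality therefore gives $\mathbb P(W>1+2\epsilon)\le e^{-cJ}$, and so
$$\mathbb P(\Xi>v)\le\exp\{-v^2/(1+2\epsilon)\}+e^{-cJ}.$$
Using a finite $\epsilon$-net of the unit sphere of $\mathbb C^{2K}$,
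$$\mathbb P\Big\{J\sum_{k=1}^K|T_k(X^x)|^2>(1+4\epsilon)^2\ell\Big\}\le Ce^{-(1+\epsilon)\ell}.$$
The grid has at most $e^\ell\log n$ points. Hence w.h.p. $g^\circ$ satisfies (5) at every good scale, and Proposition 4 finishes the proof. ∎

**Proof of Proposition 2** Work on the events of Propositions 1 and 3.

*Step 1: a preliminary bound.* By (6), in at least half of the cells the smallest eigenvalue of the density of $\nu$ exceeds $2b$ outside a fraction $\epsilon$ of the cell. Since $\hat\chi^2\le4$, these cells have $\mathbb E|z_{j,s}|^2\ge b$. The fourth moment bound $\mathbb E|z_{j,s}|^4\le C(\mathbb E|z_{j,s}|^2)^2$ and the Paley–Zygmund inequality give
$$\inf_{|v|\le4B}\Psi_s'(v)\ge c>0. \tag{19}$$
For an accepted $g$, (4), (8) and (19) show that $g_s^\circ-g_s$ is within $n^{-c}$ of a constant on $[a/2,1-a/2]$. In the pooled version the constant is common to both samples. The centering in $\mathcal G$ then gives $|g^\circ-g|\le Cn^{-c}$ there.

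*Step 2: linear constraints.* Let $i_n=\lceil\log^2n\rceil$. For $0\le i\le3i_n$, let $\mathcal I_i$ be the closed $3i\sqrt h$-neighborhood of $\mathcal I$, and write $[d]_i=\sup_{\mathcal I_i}|d|$.

Take two accepted candidates $g,g'$, and now put $d=g-g'$. Each fails at most a quarter of the scales, and at most a quarter are not good. Fix a good scale that both pass. Let $E_i$ denote quantities of the form
$$o(1)\{r_n+[g-g^\circ]_i+[g'-g^\circ]_i\}.$$
Subtract (9) for the two candidates. Using Step 1 and (5), for $x\in\mathcal I_i$,
$$\Big\{J\sum_{k=1}^K|R_kd^x|^2\Big\}^{1/2}\le2(1+5\epsilon)\ell^{1/2}+J^{1/2}E_{i+1}. \tag{20}$$
The passage from grid points to all $x$ uses $|R_ky|\le C\|y\|$ and Lemma 2(a).

Likewise, (4) bounds the range of each coordinate of $R_0d^x$ by $10(\log n/J)^{1/2}+E_{i+1}$. In the pooled version it bounds their joint range. If $\int_{\mathcal I}d_s=0$, the average of $d_{s,t}^x$ over $x\in\mathcal X_n\cap\mathcal I$ is $o(r_n+[d]_1)$ for all $t$ that are not remote, by Lemma 2(a) and Riemann sums. By linearity the same holds for the average of $(R_0d^x)_s$. Hence, in both versions,
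$$|R_0d^x|\le15(\log n/J)^{1/2}+E_{i+1}. \tag{21}$$

*Step 3: a sharp local $L^2$ bound.* Put
$$U(x)^2=\sum_{|t|\le\kappa Q}|d_t^x|^2,\qquad U_i=\sup_{\mathcal I_i}U.$$
Covering the line by windows of length $2\kappa Q$ gives, for $x\in\mathcal I_i$,
$$Q^{1/2}\|d^x\|\le C_2U_{i+1}+o(1),$$
where $C_2$ depends only on $\kappa$ and $\gamma$. Taylor expansion and equivalence of norms on polynomials give
$$[d]_i\le C(Q^{-1/2}U_i+r_n), \tag{22}$$
with $C$ independent of $K$.

First take $g'=g^\circ$. Then $Q^{1/2}E_{i+1}=o(\ell^{1/2}+U_{i+1})$ by (22). Let $p$ be the periodization of $d^x$, and choose $\zeta$ so that $C_1C_2\zeta^{1/2}\le\epsilon$. Since $p_{-k}=\overline{p_k}$ and $Q=2J$, Proposition 5(b), (20) and (21) give
$$\Big\{Q\sum_{1\le|k|\le K}|p_k|^2\Big\}^{1/2}\le(2+C_\gamma\epsilon)\ell^{1/2}+C_\gamma\epsilon U_{i+1},$$
$$Q^{1/2}|p_0|\le C_\gamma c_0^{-1}(\ell^{1/2}+U_{i+1}).$$

Up to a uniform error $O(n^{-1})$ from remote indices, Lemma 2(a) shows that $p$ is Hölder of order $\bar\gamma$ in $t/Q$, with constant $C(r_n+[d]_{i+1})$. Jackson's approximation theorem and (22) give
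$$\Big\{Q\sum_{K<|k|\le J}|p_k|^2\Big\}^{1/2}\le CK^{-\bar\gamma}(\ell^{1/2}+U_{i+1})+o(1).$$
Choose $K$ so that $CK^{-\bar\gamma}\le\epsilon$.

On the window $|t|\le\kappa Q$, the constant $p_0$ has Euclidean norm at most $(3\kappa Q)^{1/2}|p_0|$. Parseval's identity for $p-p_0$ and the first part of (14) yield
$$\Big\{\sum_{|t|\le\kappa Q}|p(t)|^2\Big\}^{1/2}\le(2+C_\gamma\epsilon)\ell^{1/2}+C_\gamma\epsilon U_{i+1}.$$
By the definition of $p$ and the rest of (14), the left side is at least $(1-2\epsilon)U(x)-3\epsilon U_{i+1}-o(1)$. Therefore
$$U_i\le(2+C_\gamma\epsilon)\ell^{1/2}+C_\gamma\epsilon U_{i+1}. \tag{23}$$

Take $\epsilon_0$ so that $C_\gamma\epsilon\le1/2$. Since always $U_i\le Cn^{1/2}$, iterating (23) $i_n$ times gives $U_{2i_n}\le C\ell^{1/2}$. By (22), every accepted $g$ satisfies $[g-g^\circ]_{2i_n}\le Cr_n$.

Now let $g'$ be any accepted candidate. By what was just proved, $E_i=o(r_n)$ for $i\le2i_n$. Hence (23) holds for this pair whenever $i<2i_n$, and iteration gives
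$$U_0\le(2+C_\gamma\epsilon)\ell^{1/2}. \tag{24}$$

*Step 4: pointwise recovery.* Fix $x\in\mathcal I$ and put $a_s=|d_s(x)|/2$. Shrinking $d$ by a constant factor preserves (24) and membership in $\Sigma(\gamma,2L)$. For small $\epsilon_0$, it therefore suffices to treat the case $a_1+a_2\le2w_n$.

For $a_s>0$, put $H_s=(a_s/L)^{1/\gamma}$. The function $d_s(x+H_s\,\cdot)/d_s(x)$ lies in $\Sigma(\gamma,1)$. In these units the window defining $U(x)$ has radius at least $c\kappa\Lambda$, with $c$ depending only on $\gamma,L,B$. Choose $\Lambda$ so that $A_{\gamma,c\kappa\Lambda}\ge(1-\epsilon)A_\gamma$. Replacing sums by integrals changes $U(x)^2$ by $o(\ell)$, so
$$4(1-\epsilon)A_\gamma L^{-1/\gamma}\sum_{s=1}^2n_sa_s^{2+1/\gamma}\le U(x)^2+o(\ell).$$
Hölder's inequality and the definition of $n$ give $n(a_1+a_2)^{2+1/\gamma}\le\sum_sn_sa_s^{2+1/\gamma}$. With (24) and (2), this proves $a_1+a_2\le(1+C_\gamma\epsilon)w_n$. ∎

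**Proof of Theorem 1** Part (a) follows from Proposition 1 and the choice of $N_n$. For (b), fix the class and a small reciprocal integer $\epsilon$. By (A5), some reciprocal integer $b$ satisfies (6) throughout the class. Eventually $\mathcal C_n\subset\mathcal C_n(\epsilon,b)$, and Proposition 2 applies. As $\epsilon$ is arbitrary, (b) follows. ∎

**Proof of Theorem 2** (a) We adapt the construction of Korostelev (1993). Put $w=(1-\epsilon/2)w_n$. By Lemma 2(b), there is a compactly supported $\psi\in\Sigma(\gamma,1)$ with $\psi(0)=1$ and
$$\theta:=(1-\epsilon/2)^{2+1/\gamma}A_\gamma^{-1}\int\psi^2<1.$$
Let $a_s=(n/n_s)^{\gamma/(\gamma+1)}w$ and $H_s=(a_s/L)^{1/\gamma}$, so that $a_1+a_2=w$. Choose $x_1,\dots,x_N\in\mathcal I$ with spacing $h\log n$ and $\log N\sim\ell$. For independent uniform signs $\omega_j$, set
$$\log\sigma_s(x)=(-1)^{s-1}a_s\sum_{j=1}^N\omega_j\psi\{(x-x_j)/H_s\}.$$
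The gaps are much longer than the bumps. Hence (A2) holds for large $n$, and $\tau(x_j)=\omega_jw+o(w)$. An estimator with error below $(1-\epsilon)w_n$ recovers every sign.

By the Markov property, the likelihood ratio with respect to $\sigma_1=\sigma_2=1$ factors as $\prod_j\mathcal L_j(\omega_j)$. Each factor is a conditional likelihood ratio for the observations on one bump, extended by the order of the autoregressions. Let $v_{s,i}$ be the values of $\log\sigma_s$ there. Then $\sum v_{s,i}^2=\theta\ell+o(\ell)$.

Under $\sigma_s=1$, with standardized innovations $\xi_{s,i}$,
$$\log\mathcal L_j=-\sum v_{s,i}-\tfrac12\sum\{(e^{-v_{s,i}}\xi_{s,i}+\rho_{s,i})^2-\xi_{s,i}^2\}.$$
Here $\rho_{s,i}$ is a combination of finitely many past errors with coefficients $o(w)$. Suppose the autoregressive state at the start of the bump is bounded by $\log n$. Conditionally on the past, $\sum\mathbb E\rho_{s,i}^2=o(\ell)$, and Chebyshev's inequality gives $\log\mathcal L_j(\pm1)=-\theta\ell+o_p(\ell)$.

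Fix $\theta'\in(\theta,1)$. For large $n$, the conditional mean of $\min\{\mathcal L_j(1),\mathcal L_j(-1)\}$ is at least $e^{-\theta'\ell}$. That of the maximum is therefore at most $2-e^{-\theta'\ell}$. All starting states are bounded by $\log n$ w.h.p., under every choice of signs. Successive conditioning bounds the probability of recovering all signs by
$$(1-e^{-\theta'\ell}/2)^N+o(1)\to0.$$
For an SCB, apply this to its midpoint.

(b) We use the moment matching device of Wang et al. (2008). Choose $k$ with $k\alpha>1$. Let $U_i$ be i.i.d. bounded variables with the first $k$ moments of $N(0,1)$, as supplied by Gaussian quadrature. With $v=cn^{-\alpha}$ and $c$ small, take
$$\sigma_1^2(x)=1-v^2x,\qquad m_1(i/n_1)=v(i/n_1)^{1/2}U_i,\qquad\sigma_2=1,\qquad m_2=0,$$
interpolating $m_1$ linearly. These functions satisfy (A2)–(A3) for large $n$.

Taylor expansion of the normal density shows that each $Y_{1,i}$ is within $O(v^{k+1})$ of $N(0,1)$ in total variation. The mixture is thus within $o(1)$ of the model with zero means and unit variances. The two targets differ by at least $cv^2$ at an endpoint of $\mathcal I$. The SCB contains both with probability at least $1-2\vartheta-o(1)$. ∎

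**Proof of Theorem 3** By Lemma 3 and (9), w.h.p.
$$\max_{s,x}|T_{0,s}(Z^{g^\circ,x})-\Psi_s(0)|\le C(r_n+\delta^2).$$
This gives coverage for large $C_0$.

For the width, choose $b$ so that (6) holds with $\epsilon=1/8$ for the smaller marginal density. Step 1 of the proof of Proposition 2 applies to each sample, since its fourth moment bound also holds for linear forms in bounded innovations. For an accepted $g$, put $d=g^\circ-g$. The argument for (21) gives
$$|R_0d^x|\le C(r_n+\delta^2)+o(1)[d]_{i+1},\qquad x\in\mathcal I_i.$$
On constant sequences, $R_0$ multiplies coordinate $s$ by $\Psi_s'(0)\ge c$. Lemma 2(a) with $H=Rh$ gives
$$\|d^x-d(x)\|\le CR^{-\bar\gamma}([d]_{i+1}+R^\gamma r_n)+o(r_n).$$
For a large fixed $R$, it follows that $[d]_i\le C(r_n+\delta^2)+[d]_{i+1}/2$. Iterating $i_n$ times yields $[d]_0\le C(r_n+\delta^2)$, which bounds the width. ∎
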